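# The Expressive Power of Short-Context Agents When Almost Every Call Is Adversarial

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that LLM-based agents are Turing complete assume that every model call does its job, and the usual remedies for errors rely on a controller that never fails. We remove both assumptions. Our agent is a sequence of $M$ stateless calls that share an append-only history. An unbounded adversary takes over calls of its choice, in bursts of any length, and forges their records. We prove that any $N$-step task with checkable steps, including Turing machine simulation, is completed with high probability once $N+\delta M$ calls are honest. Each call reads only $O(\delta^{-1}\log^2 M)$ records when a step can be checked with $O(\log M)$ reads. No honest majority and no cryptography are needed. Thus $k$ reads per call tolerate a faulty fraction $1-O(\log^2M/k)$, and we show that no agent tolerates $1-1/(2k)$. If the faulty calls are chosen in advance, one environment access per call suffices.

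## 1 Introduction

An agent completes a long task by spreading it over many short contexts and keeping its progress in an external history. Anonymous (n.d.) give a Turing machine simulation of this kind, in which a Transformer sees six tokens at a time. They also show that a context of $O(l)$ tokens needs only one environment access for every $l$ steps. Both results assume that every record in the history is correct.

A short context makes that assumption hard to drop. Suppose that many consecutive calls go wrong. They can leave one false step followed by a long, locally flawless continuation, complete with notes saying that everything was checked. The next call cannot read all of it and remembers nothing from before. Voting does not help when the faulty calls outnumber the others.

We show that a short-context agent can survive this, and that its context length determines how much it can survive. Our contributions are:

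1. **Expressiveness under adversarial faults.** With polylogarithmically many reads per call, an agent can simulate any Turing machine while an adversary controls 99% of its calls. Almost every honest call advances the computation (Theorem 1).
2. **Technical contributions.** We single out one record of the history that wins a logarithmic-cost comparison against every other record, however that record was forged. Sampling recovers it after a burst at a cost that is a small fraction of the burst's length.
3. **Trade-off between context, faults and accesses.** When the faulty calls are fixed in advance, the fault-free access rate is kept up to polylogarithmic factors (Theorem 2). The honest fraction required by Theorem 1 is optimal up to a factor $O(\log^2M)$, and its use of unpredictable coins is necessary (Theorem 3).

## 2 Related Works

**Expressiveness of Agents** Universality with external memory or tools is studied by Schuurmans (2023), Anonymous (n.d.), Zubić et al. (2026) and Qiao et al. (2026). These simulations are fault-free. Meyerson et al. (2025) complete a million-step task by voting at each step. Zhao et al. (2026) prove that stage-wise sampling needs $\Theta(N\log N)$ calls and analyze verification and rollback. In these two works errors are stochastic, and a reliable controller holds the task state throughout the run.

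**Fault-Tolerant Computation** The constructions of von Neumann (1956) and Çapuni and Gács (2021) tolerate a small rate of random faults. Results for adversarial faults typically limit the damage in each layer (Gál and Szegedy, 1995) or restrict what a faulty gate may output (Kalai et al., 2012). Incrementally verifiable computation (Valiant, 2008) lets distrustful parties continue one another's work, but its soundness is computational. We know of no earlier unconditional result with stateless workers, polylogarithmic views and an adversarial majority.

**Ideas That We Borrow** Settling a dispute by bisection comes from refereed games (Feige and Kilian, 1997; Canetti et al., 2011). Tas et al. (2024) use tournaments of such games for blockchain clients. Those protocols need an honest party that holds the whole computation, and our setting has none. Sampling at all distance scales appears in Kleinberg (2000) and Bünz et al. (2020). Our step is to let the history itself play the honest party, with positions in place of hashes, and to show that stateless calls can keep extending it. Theorem 3(a) is a branching argument in the spirit of Evans and Schulman (1999).

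## 3 Motivation from Empirical Failures

We run no experiments, but three published observations shape the model. Success decays geometrically with the length of a task (Mittal, 2026). Errors are dependent, and one deviation makes the next more likely (Wang et al., 2026). An agent's memory can also be poisoned deliberately (Chen et al., 2024). We therefore assume neither that faults are rare nor that they are independent.

## 4 Preliminary

### 4.1 Workflow of Agent

The environment holds a read-only input, divided into blocks, and a *history* of fixed-length records. Position $0$ holds a fixed *root* record. For $t=1,\dots,M$, an honest call $t$ proceeds as follows.

1. **Perception**: It starts with an empty context, the number $t$ and fresh random coins.
2. **Retrieval and Inference**: It reads at most $k$ *items*, each a record or an input block. Items are requested by position, and requests may be adaptive.
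3. **Memory Update**: It appends one record at position $t$, and its context is discarded.

One further honest call, the *reader*, then reads at most $k$ items and returns the answer. Some reliable final step is unavoidable, since otherwise the adversary could replace the answer.

### 4.2 Adversary

An **adaptive adversary** knows the agent, the input, the history and all past coins, and has unlimited computing power. Before the coins of call $t$ are drawn, it decides whether to take over that call. If it does, it appends any record it likes. Nothing marks such a record as faulty. A **static adversary** fixes the set of faulty calls in advance but still chooses their records adaptively. Neither can alter a record once it is written.

### 4.3 Turing Machine and Chain Tasks

Each record has a $w$-bit field called its *payload*. A **chain task** with $N\ge1$ steps consists of two procedures:

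- $\mathrm{Next}(z)$ proposes a payload to follow the record at position $z$.
- $\mathrm{Check}(z,p)$ deterministically accepts or rejects the payload $p$.

Each reads at most $c$ items, all of them input blocks or records at positions at most $z$.

Suppose that $0=z_0<\dots<z_h$ and that $\mathrm{Check}(z_{i-1},\cdot)$ accepts the payload at $z_i$ for every $i$. Whatever the other records contain, we require the following. If $h<N$, then $\mathrm{Next}(z_h)$ is accepted. If $h=N$, then the payload at $z_h$ contains a correct answer. A step may have many acceptable outcomes.

**Turing Task.** Running a fixed Turing machine for $T$ steps is a chain task. For any $W\ge1$ we can take $N=\lceil T/W\rceil$, $c=O(1)$ and $w=O(W+\log M)$. The last payload gives the final state and pointers to the final tape (Lemma 2).

## 5 The Expressive Power of Agents with Adversarial Calls

**Theorem 1.** *Fix a chain task, an integer $M\ge\max(N,2)$, and $\delta,\eta\in(0,1)$. There is an agent with records of $w+O(\log^2M)$ bits and*
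$$k=O\!\left(\frac{\log(2/\eta)}{\delta}\,\log M\,(\log M+c)\right)$$
*such that, for every input and every adaptive adversary,*
$$\Pr[\text{at least }N+\delta M\text{ calls are honest and the reader is wrong}]\le\eta .$$

A fault-free run uses $N$ calls. So, apart from the slack $\delta M$, a forged record does no more harm than a skipped turn.

**Corollary 1.** *Let $\gamma,\varepsilon\in(0,1)$ and $M=\lceil(1+\varepsilon)\lceil T/W\rceil/\gamma\rceil$. An agent with $M$ calls and a context of $O\big((W+\log^2M)\log^2M/(\varepsilon\gamma)\big)$ bits performs the Turing Task with probability $0.99$ against any adaptive adversary that leaves at least $\gamma M$ calls honest.*

To see this, take $\delta=\varepsilon\gamma/2$, so that $N+\delta M\le\gamma M$. We now describe the agent of Theorem 1. Its analysis is in Appendix B.

### 5.1 Storage and Retrieval

**Record Format** Let $\ell=\lceil\log_2(M+1)\rceil$. We identify a record with its position. Besides its payload, a record $y$ has an $\ell$-bit *height* $h(y)$, pointers $\mathrm{skip}_y[0],\dots,\mathrm{skip}_y[\ell-1]$, and a pointer $\mathrm{end}_y$. The root has height $0$. Reading a nonexistent position returns a blank record.

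An existing record $y$ is a **valid child** of $z$ if all of the following hold:

1. $y>z$ and $h(y)=h(z)+1$.
2. For each $j$, $\mathrm{skip}_y[j]$ equals $z$ if $2^j$ divides $h(z)$, and equals $\mathrm{skip}_z[j]$ otherwise.
3. $\mathrm{end}_y$ equals $z$ if $h(z)=N$, and equals $\mathrm{end}_z$ otherwise.
4. If $h(z)<N$, then $\mathrm{Check}(z,\cdot)$ accepts the payload of $y$.

This test takes $O(c+1)$ reads, and later records do not change its outcome.

**Canonical Chain** Let $C_0$ be the root, and let $C_{i+1}$ be the *earliest* valid child of $C_i$, if there is one. The last record of this chain is the **tip**. Appending a record either leaves the chain unchanged or makes that record the new tip. The adversary can therefore extend the chain correctly or bury it under other records, but it can never shorten it. The chain keeps growing after height $N$, which spreads pointers to $C_N$ through the history.

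**Sampling** At call $t$, position $y$ has *age* $t-y$. The procedure $\mathrm{Sample}(\lambda)$ first rounds $\lambda$ up to a power of two $\lambda'$. For each $j<\ell$ it draws a uniform residue modulo $\max(1,2^j/\lambda')$, and takes the existing positions whose age lies in $[2^j,2^{j+1})$ and has that residue. It also takes the root.

The sample has $O(\lambda\ell)$ positions. It contains any given position of age $a$ with probability at least $\min(1,\lambda/a)$.

### 5.2 Overview of the Construction

A call cannot tell whether a single record is the tip. It can, however, compare two records so that the tip always wins. A *contestant* is the root or any record of positive declared height.

**Algorithm 1** Duel between distinct contestants $u$ and $v$

1. Set $b\leftarrow0$ and $z\leftarrow0$. Give each side $x\in\{u,v\}$ a cursor $(p_x,g_x)\leftarrow(x,h(x))$.
2. For $j=\ell-1,\dots,0$, let $\mu=b+2^j$.
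   - The *claim* of side $x$ is $\bot$ if $g_x<\mu$, is $p_x$ if $g_x=\mu$, and is $\mathrm{skip}_{p_x}[j]$ if $g_x>\mu$.
   - If the two claims are equal and are not $\bot$, set $z$ to that claim and $b\leftarrow\mu$.
   - Otherwise, each side whose claim is not $\bot$ resets its cursor to $(\text{claim},\mu)$.
3. A side with $g_x=b+1$ *nominates* $p_x$. A side with $g_x=b$ *abstains*.
4. Nominating a valid child of $z$ beats abstaining, and abstaining beats any other nomination. Between two valid children, the earlier wins. Remaining ties go to $u$.

A *tournament* plays duels and discards losers until one contestant remains. Put
$$\Gamma=1+\ln(2/\eta),\qquad \lambda=\lceil16\Gamma/\delta\rceil .$$

**Honest Call.** Run a tournament on the contestants in $\mathrm{Sample}(\lambda)$. Append a child of the winner, following conditions 1–3 and using $\mathrm{Next}$ when the winner's height is below $N$. If this is impossible, append a blank.

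**Reader.** Draw $\lambda$ independent uniform positions from $\{1,\dots,M\}$ and follow their $\mathrm{end}$ pointers. Run a tournament on the records reached that declare height $N$, and return the winner's answer.

The reason this works is a balance of costs. Burying the tip at depth $a$ takes $a$ calls. Each honest call then finds it with probability at least $\min(1,\lambda/a)$, so about $a/\lambda$ honest calls are wasted. Calls that miss the tip may extend a false chain, but they cannot harm the canonical one.

**Remark 1** (Working context). The sample can be generated and played one contestant at a time. For the Turing Task, a call then holds only $O(1)$ records at any moment, although it reads $k$ in total.

**Remark 2** (Errors caused by the context). Suppose that a call left alone by the adversary still executes correctly only with probability at least $p$, whatever it retrieves. Count it as honest when it does. Theorem 1 then holds with $k$ multiplied by $O(1/p)$: using $\mathrm{Sample}(\lambda/p)$ preserves the hypothesis of Lemma 1.

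## 6 Trade-Off Between Context Length, Faults and Environment Access Frequency

A call in Theorem 1 accesses the environment several times. In the workflow of Anonymous (n.d.), a context consists of a sliding window and one retrieval. We say that a call makes **one access** if it sees a window of the most recent records, requests a single batch of items, and then writes.

**Theorem 2.** *For the Turing Task and a static adversary, the guarantee of Theorem 1 is achieved by an agent whose $M$ calls make one access each. Its context has $W\cdot\mathrm{poly}(\delta^{-1},\log(2/\eta),\log M)$ bits. The reader makes $O(\log^2M)$ accesses.*

Hence, for any constant honest fraction and any context $L$ above a polylogarithmic size, $(1+T/L)\,\mathrm{polylog}\,T$ accesses suffice to simulate $T$ steps.

The next result shows what cannot be improved. It holds for any record length, any $M$, and any amount of computation inside a call.

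**Theorem 3.** *Consider any agent with $k$ reads per call for the parity of an input of $m$ blocks.*

*(a) Let each call be honest independently with probability $1/(2k)$, and let faulty calls append blanks. On a uniform input, the reader is right with probability at most $1/2+k/m$.*

*(b) Suppose that $m\ge10k$ and that, without faults, the agent is right with probability at least $0.9$ on every input. An adversary that sees the coins of a call before deciding to take it over can, on some input, cause error probability at least $0.7$ using at most $10kM/m$ calls.*

By Theorem 1 and part (a), the honest fraction needed with $k$ reads lies between $1/(2k)$ and $O(\log^2M/k)$. By part (b), a deterministic agent is defeated by a faulty fraction $O(k/m)$. Both theorems are proved in Appendix C.

## 7 Conclusion

An agent with a short context and an append-only history keeps its computational power when an adversary controls almost all of its calls. This gives context length a second role besides saving accesses: up to logarithmic factors, the fraction of calls that must be honest is the reciprocal of the number of records a call can read.

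## Limitations

The bounds differ by a factor $O(\log^2M)$, and we do not know whether a constant number of reads per call can tolerate a constant faulty fraction. Steps must be exactly checkable. An honest call checks polylogarithmically many steps, so the near-optimal number of calls comes with extra work per call. The history must be append-only, and Theorem 3 assumes retrieval by position. A poisoned record that hijacks every call reading it is outside our model. Remark 2 covers such attacks only when they succeed with probability bounded below one.

## References

Anonymous. n.d. The expressiveness power of LLM-based agent under the constrain of finite context length. ACL submission.

B. Bünz, L. Kiffer, L. Luu, and M. Zamani. 2020. FlyClient: Super-light clients for cryptocurrencies. *IEEE S&P*.

R. Canetti, B. Riva, and G. Rothblum. 2011. Practical delegation of computation using multiple servers. *CCS*.

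I. Çapuni and P. Gács. 2021. A reliable Turing machine. arXiv preprint.

Z. Chen, Z. Xiang, C. Xiao, D. Song, and B. Li. 2024. AgentPoison: Red-teaming LLM agents via poisoning memory or knowledge bases. *NeurIPS*.

W. Evans and L. Schulman. 1999. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45(7).

U. Feige and J. Kilian. 1997. Making games short. *STOC*.

A. Gál and M. Szegedy. 1995. Fault tolerant circuits and probabilistically checkable proofs. *Structure in Complexity Theory*.

Y. Kalai, A. Lewko, and A. Rao. 2012. Formulas resilient to short-circuit errors. *FOCS*.

J. Kleinberg. 2000. The small-world phenomenon: An algorithmic perspective. *STOC*.

E. Meyerson et al. 2025. Solving a million-step LLM task with zero errors. arXiv:2511.09030.

S. Mittal. 2026. How fast do agents rot? arXiv:2609.01660.

Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. 2026. On the Turing completeness of Transformers and agents. arXiv:2609.20335.

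D. Schuurmans. 2023. Memory augmented large language models are computationally universal. arXiv:2301.04589.

E. N. Tas, D. Tse, L. Yang, and D. Zindros. 2024. Light clients for lazy blockchains. *Financial Cryptography*.

P. Valiant. 2008. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. *TCC*.

J. von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.

S. Wang, J. Wen, X. Zhang, and X. Jiao. 2026. Dependable long-horizon LLM agents. arXiv:2611.13254.

Z. Zhao, X. Guo, J. Zhang, Y. Zhang, and Y. Chen. 2026. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488.

N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. 2026. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.

## A Technical Lemmas

**Lemma 1.** *Let $a_1=1$. Suppose that step $t$ of a random process determines $X_t\in\{0,1\}$ and $a_{t+1}\in\{1,a_t+1\}$. Suppose also that, conditioned on the past, one of the following holds:*

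*(i) $X_t=0$ surely;*

*(ii) with probability at least $\min(1,\lambda/a_t)$, both $X_t=0$ and $a_{t+1}=1$.*

*Then $\sum_{t\le M}X_t\le3\Gamma M/\lambda$ with probability at least $1-\eta/2$.*

*Proof.* We have $a_t\le t\le M$. If $\lambda\ge M$, every $X_t$ is $0$. Otherwise let $\theta=\lambda/(3M)<1/3$ and
$$Z_t=\exp\Big(\theta\sum_{s\le t}X_s+\frac{a_{t+1}-t-1}{M}\Big),\qquad Z_0=1 .$$
The ratio $Z_t/Z_{t-1}$ equals $\exp\big(\theta X_t+(a_{t+1}-a_t-1)/M\big)$. It is always at most $e^\theta$, and it is at most $1$ when $X_t=0$.

So the conditional expectation of the ratio is at most $1$ in case (i), and in case (ii) when $a_t\le\lambda$. In the remaining case put $\pi=\lambda/a_t$. The conditional expectation is then at most
$$\pi e^{-a_t/M}+(1-\pi)e^\theta\le1-\frac{\pi a_t}{2M}+\frac{3\theta}{2}=1 .$$
Here we used $e^{-x}\le1-x/2$ on $[0,1]$ and $e^\theta\le1+3\theta/2$ on $[0,1/3]$.

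Thus $\mathbb E Z_M\le1$, and $Z_M\le2/\eta$ with probability at least $1-\eta/2$. Since $a_{M+1}\ge1$, this gives $\theta\sum_tX_t\le\Gamma$. □

**Lemma 2.** *For $N=\lceil T/W\rceil\le M$, the Turing Task is a chain task with $c=O(1)$ and $w=O(W+\log M)$. Moreover, the record $z$ alone determines a set of $O(1)$ items containing everything that $\mathrm{Next}(z)$ and $\mathrm{Check}(z,\cdot)$ read.*

*Proof.* Divide the tape into blocks of $W$ cells. A payload stores:

- the control state and the head position;
- the blocks $i-1,i,i+1$, where block $i$ contains the head;
- a left pointer and a right pointer;
- a *spill*, consisting of one block and one pointer.

The left pointer names a record whose spill holds block $i-2$ and the pointer for block $i-3$, and so on. The right pointer is symmetric. A null pointer means that all further blocks on that side have their initial contents. A pointer may be the flag "this record", which a child replaces by the parent's position when copying it. The root has null pointers, and its three blocks are read from the input.

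$\mathrm{Next}$ runs $W$ machine steps, stopping early if the machine halts or reaches time $T$. A step counter in the payload detects the latter. The head stays inside the three blocks. If it ends in block $i+1$, then $\mathrm{Next}$ does the following:

1. It spills block $i-1$ together with the old left pointer, and sets the left pointer to "this record".
2. It loads block $i+2$ and the new right pointer from the spill named by the old right pointer. If that pointer is null, it loads the initial block and keeps the pointer null.

A move to the left is symmetric. $\mathrm{Check}(z,p)$ tests whether $p=\mathrm{Next}(z)$. By induction, every accepted chain represents the true configurations and points only to its own records. □

## B Proof of Theorem 1

By induction on the definition of a valid child, the canonical chain has three properties:

- $h(C_i)=i$.
- For $i\ge1$, $\mathrm{skip}_{C_i}[j]=C_r$, where $r$ is the largest multiple of $2^j$ smaller than $i$.
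- For $i>N$, $\mathrm{end}_{C_i}=C_N$.

**Lemma 3.** *A duel takes $O(\ell+c)$ reads. If one contestant is $C_i$, and either $C_i$ is the tip or the other contestant declares height at most $i$, then $C_i$ wins.*

*Proof.* The bound on reads is immediate. We first establish three facts that hold for arbitrary contestants.

*(1) Before round $j$, $2^{j+1}$ divides $b$, and $b\le g_x\le b+2^{j+1}$ for both sides.* This holds initially. If the claims agree and are not $\bot$, both cursor heights are at least $\mu$, which is the new $b$. Otherwise both are at most $\mu=b+2^j$ after the round. In particular, at the end each side either nominates or abstains.

*(2) The two cursors are always different pairs.* They differ initially. If both are reset, they receive different claims. If exactly one is reset, it has height $\mu$ and the other has smaller height. Hence two nominees are distinct.

*(3) A side $x$ that abstains satisfies $x=z$.* If its cursor had been reset in round $j$, then $b$ would afterwards have grown by less than $2^j$ and stayed below $g_x$. So the cursor is still $(x,h(x))$, and $h(x)=b$. If $b=0$, then $x$ and $z$ are both the root. Otherwise, in the round that gave $b$ its final value, the claim of side $x$ was $x$, and $z$ was set to that claim. In particular, at most one side abstains.

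Now let one contestant be $x=C_i$, and call the other $y$. We claim that $p_x=C_{g_x}$ and $z=C_b$ throughout. If $g_x>\mu$, then by (1), $\mu$ is the largest multiple of $2^j$ smaller than $g_x$. So every claim of side $x$ other than $\bot$ equals $C_\mu$, and both invariants are preserved.

Suppose that $x$ nominates. Its nominee is $C_{b+1}$, the earliest valid child of $z$. By (2), side $y$ abstains or nominates a different record, and it loses in either case.

Suppose that $x$ abstains. By (3), $z=C_i$, $b=i$, and $y$ nominates. Cursor heights never increase, so $h(y)\ge i+1$. By hypothesis, $C_i$ is then the tip. The tip has no valid child, so the nomination of $y$ loses. □

**Progress.** Let $a_t$ be the age of the tip at call $t$. Then $a_1=1$ and $a_{t+1}\in\{1,a_t+1\}$. Let $X_t=1$ if call $t$ is honest and its sample misses the tip, and let $X_t=0$ otherwise.

If an honest call samples the tip, then the tip wins the tournament by Lemma 3. The call appends a valid child of it, which becomes the new tip.

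Condition on the past and on the adversary's decision about call $t$. A faulty call satisfies case (i) of Lemma 1. An honest call satisfies case (ii), because its coins are fresh. So, with probability at least $1-\eta/2$, at most
$$3\Gamma M/\lambda\le\delta M/2$$
honest calls fail to extend the chain. On this event, if at least $N+\delta M$ calls are honest, the final tip has height at least $N+\delta M/2$.

**Reading the answer.** In that case at least $\delta M/2$ records have $\mathrm{end}=C_N$. The reader misses all of them with probability at most $e^{-\lambda\delta/2}\le\eta/2$. Otherwise $C_N$ enters a tournament in which every contestant declares height $N$, and it wins by Lemma 3. Its payload contains a correct answer by the definition of a chain task.

**Resources.** A call plays $O(\lambda\ell)$ duels and the reader plays fewer than $\lambda$. Hence $k=O(\lambda\ell(\ell+c))$. The fields other than the payload take $O(\ell^2)$ bits. □

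## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

The idea is to pass unfinished tournaments from call to call as lists of positions to fetch. A later call replays each tournament from the fetched items, so it never has to believe a list.

Play a tournament as a knockout, with the duels of each level in parallel. There are at most $2^\ell$ distinct contestants, and so at most $\ell$ levels. The tournament, followed by fetching the winner and the items that Lemma 2 associates with it, takes at most $R=O(\ell^2)$ batches of reads.

Let the window length be $n=\lambda R$. If $M<n$, a call sees the whole history. It fetches the items associated with every record and follows the canonical chain directly. So assume $n\le M$, and divide the calls into $M'=\lceil M/n\rceil\le2M/n$ consecutive *slots* of $n$ calls, the last possibly shorter.

Add two fields of fixed length to each record, a *sample* and a *request list*. The validity test ignores them. Consider a slot that starts at position $s$. For each position $u$ in the slot, let $\mathrm{Tour}(u)$ be the deterministic procedure above, run on the history before $s$. Its contestants are the root and all contestants before $s$ named in the sample fields of records $s,\dots,u$.

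An honest call $t$ in this slot acts as follows.

1. It draws its sample field as $\mathrm{Sample}(\lambda n)$, measuring ages from $s$.
2. In one batch it fetches everything in the request lists of records $s,\dots,t-1$, together with the items that Lemma 2 associates with those records.
3. For each $u\in[s,t]$, it replays $\mathrm{Tour}(u)$ until that procedure finishes or reaches a batch containing an item that was not fetched. Its own request list consists of all items asked for in these replays, including the unanswered batches.
4. If some replay finishes, it takes the largest such $u$ and lets $z$ be the winner. It goes through $y=s,\dots,t-1$ in order, setting $z\leftarrow y$ whenever $y$ is a valid child of $z$. It then writes a child of $z$. If no replay finishes, it leaves the chain fields blank.

Each tournament has $O(\lambda n^2\ell)$ contestants. A request list therefore needs $O(\lambda n^3\ell^2)$ entries, and a call fetches $O(\lambda n^4\ell^2)$ items. Forged lists obey the same bound because the field has fixed length. This gives the stated context length.

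Let $u_1<u_2<\cdots$ be the honest calls of the slot. By induction, the request list of $u_i$ contains the first $i$ batches of $\mathrm{Tour}(u_1)$, or all of them if there are fewer. So every $u_i$ with $i>R$ finishes that replay and selects some $u\ge u_1$.

Suppose that the sample of $u_1$ contains the tip of the history before $s$. By Lemma 3, that tip wins $\mathrm{Tour}(u)$ for every $u\ge u_1$. The scan in step 4 then reaches the current tip. Hence every $u_i$ with $i>R$ extends the canonical chain.

Apply Lemma 1 to the slots. Let $a_\sigma$ count how many slots back the tip lies when slot $\sigma$ begins, with the root in slot $0$. Let $X_\sigma=1$ if the slot has more than $R$ honest calls and the sample of $u_1$ misses that tip.

The adversary is static, so the honest calls are fixed in advance. A slot with at most $R$ of them satisfies case (i). In any other slot the tip has age at most $na_\sigma$, so $u_1$ samples it with probability at least $\min(1,\lambda/a_\sigma)$, and case (ii) holds.

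Thus, with probability at least $1-\eta/2$, the number of honest calls that fail to extend the chain is at most
$$RM'+n\cdot\frac{3\Gamma M'}{\lambda}\le\frac{2M+6\Gamma M}{\lambda}\le\frac{\delta M}{2}.$$
The reader plays its tournament as a knockout, and its analysis is that of Appendix B. □

### C.2 Proof of Theorem 3

**(a)** Simulate the reader while revealing the history only on demand. When a simulated call requests a position for the first time, reveal whether that call was honest. If it was, simulate it recursively to obtain its record. Otherwise return a blank.

Let $Z\le M+1$ count the simulated calls, including the reader. At most $kZ$ positions are revealed. Each is honest with probability $1/(2k)$, independently of everything revealed earlier. Therefore
$$\mathbb E[Z-1]\le\frac{1}{2k}\,\mathbb E[kZ],$$
and so $\mathbb EZ\le2$.

The simulation reads at most $kZ$ input blocks. By Markov's inequality, it reads all $m$ of them with probability at most $2k/m$. If it leaves a block unread, the parity is uniform given everything it has seen. The success probability is therefore at most $1/2+k/m$.

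**(b)** Fix an input $x'$, choose a block $i$ uniformly, and obtain $x$ by flipping one bit of that block. Consider the fault-free run on $x'$, which is independent of $i$. Each of the following events has probability at most $0.1$:

- The reader is wrong.
- The reader reads block $i$.
- More than $10kM/m$ calls read block $i$.

The last bound is Markov's inequality, since the expected number of such calls is at most $kM/m$.

On input $x$, the adversary uses the coins of each call to simulate it on $x'$. While its budget lasts, it takes over exactly those calls that would read block $i$, and it writes what they would have written on $x'$. All other calls behave identically on the two inputs.

Outside the three events, the history is that of the fault-free run on $x'$, and the reader returns the parity of $x'$. This answer is wrong for $x$. Averaging over $i$ gives a fixed input with error probability at least $0.7$. □
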